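# A Short Proof of Yu's Lower Bounds on Expected Redundancy for Continuous Markov Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

Yu's minimax lower bounds of order $n^{-2/(d+2)}$, for the per symbol expected redundancy and the Kullback-Leibler estimation error over a Lipschitz class of Markov sources of order $d-1$, are derived from a single pointwise inequality. It compares a random source with a locally resampled copy and follows from Jensen's inequality. The bounds are obtained with the full constants $c^2/(32d)$ and $c^2/(64d)$, for every $d\ge2$ and every Lipschitz constant $c$. The argument also shows that the rate cannot be attained when $c>2/\sqrt d$, and it recovers the bounds for orders growing with $n$.

**Key Words and Phrases:** universal coding, redundancy, Markov source, minimax bound, resampling.

**AMS 2020 subject classifications.** Primary 94A29, 62G07; secondary 62M05.

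## 1. Introduction

A positive density $s$ on strings $x^n=(x_1,\dots,x_n)$ serves as an idealized prefix code which spends $-\log s(x^n)$ bits on $x^n$. Throughout, $\log$ is to base 2 and $\ln$ is the natural logarithm. If the source has density $f$, then using $s$ in place of $f$ wastes $E_f\log(f/s)$ bits on average. We study this waste, and its counterpart in estimation, over the class $\mathcal M_d$ of stationary Markov sources of order $d-1$ whose $d$-tuples have a $c$-Lipschitz density.

**Definition** The minimax **per symbol expected redundancy** and the minimax **estimation error** are

$$R_n=\inf_s\sup_{f\in\mathcal M_d}\frac1nE_f\log\frac{f(x^n)}{s(x^n)},\qquad K_n=\inf_g\sup_{f\in\mathcal M_d}E_f\int f(y)\log\frac{f(y)}{g(y|x^n)}\,dy,$$

where $g$ ranges over estimators of the density of $d$-tuples.

For regular parametric families the redundancy per symbol is of order $n^{-1}\log n$ (Rissanen, 1986). For the class of all ergodic sources there is no rate at all (Shields, 1993). Between these extremes, Theorem 1 of Yu (1992) states that for all $n$ beyond some $n_0$,

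$$R_n\ge A_d\Big(1-\frac{4d}n\Big)n^{-2/(d+2)},\qquad K_n\ge\frac{A_d}2\,n^{-2/(d+2)},\tag{1.1}$$

where

$$A_d=\frac{c^2}{32d}\prod_{j=1}^{d-1}\Big(1-\frac j{r_0}\Big),\qquad r_0=\Big(\frac{8c^2n}{27d}\Big)^{1/(d+2)}.$$

The report prints the first bound for $nR_n$. We prove the stronger per symbol form (1.1), which its text intends.

Yu's proof adapts the hypercube method of Assouad (1983). To handle dependence, it restricts the perturbations to off-diagonal cells, factorizes integrals over overlapping blocks, and derives and solves a recursion for the Hellinger affinity. Later proofs by mutual information and metric entropy (Yu, 1996; Yang and Barron, 1999) give redundancy rates for independent observations. Clémençon (2000) and Lacour (2007) give lower bounds for estimating the transition density of a first order chain. These results identify rates, and we know of no later proof of (1.1) with its constant.

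In this paper, both bounds are reduced to estimating the value of a random density at one point. The Bayes error is bounded by resampling the density near that point. One application of Jensen's inequality, under the source midway between the two copies, turns their likelihoods into a sum that can be bounded term by term. No testing lemma, packing, recursion or mixing estimate is needed.

Several ingredients are borrowed. The chain rule reduction and the use of odd reflections are Yu's, and local resampling goes back to Assouad. Lemma 1 is a relative of the bound of Weiss and Weinstein (1985), and its Jensen step is a form of the variational formula for Rényi divergence; see van Erven and Harremoës (2014). The advantage of random balls over cubes in high dimension is known from Charikar et al. (1998), and Liu (2026, Appendix C) uses it in a lower bound for learning Lipschitz maps. Birgé (1986) showed that Hellinger rates change when densities may approach zero.

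Section 2 constructs the random source, Section 3 derives the bounds, and Section 4 comments on the constants. The three lemmas are proved in the Appendix.

## 2. A Lipschitz Markov Class and Its Random Subclass

Let $J=[-1/2,1/2]$, $d\ge2$ and $c>0$. Write $x_i^j=(x_i,\dots,x_j)$, $\|\cdot\|$ for the Euclidean norm, and $|G|$ for the volume of a set $G$. The class $\mathcal M_d$ consists of the densities $f$ on $J^d$ such that $|f(x)-f(y)|\le c\|x-y\|$ and

$$\int_Jf(x,v)\,dx=\int_Jf(v,x)\,dx=:\mu(v),\qquad v\in J^{d-1}.$$

The last condition is equivalent to requiring that consecutive blocks of equal length have equal marginals. If $f>0$, the stationary source has transition density $f(v,x)/\mu(v)$. Hence the $k$ symbols preceding a block $x_{k+1}^{k+d-1}=w$ have conditional density

$$f(x^k|w)=\prod_{j=1}^k\frac{f(x_j^{j+d-1})}{\mu(x_{j+1}^{j+d-1})}.\tag{2.1}$$

We construct a random $F\in\mathcal M_d$, with nonrandom $\mu$, in three steps.

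**1. A flat cube**

Fix a positive $p\in\mathcal M_d$ which equals a constant $\eta$ on an axis-parallel cube $C\subset J^d$. The main example is $p\equiv1$, $C=J^d$. Cut $C$ into four quarters by bisecting its first and last coordinates, and call one quarter $C^+$.

**2. The cone perturbation**

Take $\rho>0$ with $\varepsilon:=c\rho<\eta$, and let $q(z)=c(\rho-\|z\|)_+$. If $\omega$ is the volume of the unit ball, polar coordinates give

$$\int q^2=\gamma\varepsilon^2\omega\rho^d,\qquad\gamma:=\frac2{(d+1)(d+2)}.\tag{2.2}$$

Let $\Pi$ be a Poisson process of intensity $1/(\omega\rho^d)$ on the points of $C^+$ at distance at least $\rho$ from its boundary. Put

$$b(z)=\max_{a\in\Pi}q(z-a),$$

with $b=0$ if $\Pi$ is empty. Then $b$ is $c$-Lipschitz, $0\le b\le\varepsilon$, and $b$ vanishes on the boundary of $C^+$. The next step uses only these three properties.

**3. Extension from $C^+$ to $J^d$**

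Extend $b$ to $C$ by odd reflection in each of the two cuts, extend it by zero outside $C$, and put $F=p+b$. This function is positive. It is $c$-Lipschitz, as one sees by splitting a segment where it enters or leaves a quarter. By oddness, the integrals of $b$ over the first coordinate and over the last coordinate vanish. Thus $F\in\mathcal M_d$, and $F$ has the same marginal $\mu$ as $p$.

## 3. Minimax Lower Bounds on Redundancy and Estimation Error

Let $\ell(u,v)=u\ln(u/v)-u+v\ge0$. This function is homogeneous of degree one, and for two densities $\int\ell(P,Q)$ is their Kullback-Leibler divergence in natural units. For $y\in J^d$ and $k\ge0$, define the pointwise Bayes error

$$L_k(y)=\inf_{w,g}\;E\int_{J^k}F(x^k|w)\,\ell\big(F(y),g(x^k)\big)\,dx^k.$$

Here $E$ averages over $F$, and the infimum is over $w\in J^{d-1}$ and measurable $g\ge0$.

This quantity controls both problems. In the chain rule for $E_f\ln[f(x^n)/s(x^n)]$, the first $d-1$ symbols make a nonnegative contribution. With $y=(w,y_d)$, symbol number $k+d$ contributes

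$$\int_{J^d}\int_{J^k}f(x^k|w)\,\ell\big(f(y),\,\mu(w)s(y_d|x^k,w)\big)\,dx^k\,dy.$$

For estimation, write $x^n=(x^k,w)$ with $k=n-d+1$. The error of $g$ in natural units is

$$\int_{J^{d-1}}\mu(w)\int_{J^d}\int_{J^k}f(x^k|w)\,\ell\big(f(y),\,g(y|x^k,w)\big)\,dx^k\,dy\,dw.$$

A supremum over $f$ is at least the average over $F$. Therefore, if $L_k\ge\beta_k$ on a set $G$ for all $k\le n$, then

$$R_n\ge\frac{|G|}{n\ln2}\sum_{k=0}^{n-d}\beta_k,\qquad K_n\ge\frac{|G|}{\ln2}\,\beta_{n-d+1}.\tag{3.1}$$

For positive $f,f'\in\mathcal M_d$ with the same marginal $\mu$, the midpoint $\bar f=(f+f')/2$ is again such a source. Define

$$I_k(f,f')=\sup_w\int_{J^k}\bar f(x^k|w)\ln\frac{\bar f(x^k|w)^2}{f(x^k|w)f'(x^k|w)}\,dx^k.$$

**Lemma 1** Let $F,F'$ be positive random members of $\mathcal M_d$ with a common nonrandom marginal $\mu$. Suppose they are conditionally independent and identically distributed given some $\sigma$-field, and that $F(y)\le M$ for a constant $M$. Then

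$$L_k(y)\ge\frac1{4M}\,E\Big[\big(F(y)-F'(y)\big)^2e^{-I_k(F,F')}\Big].$$

**Lemma 2** If $\kappa\ge\max\bar f/\min\mu$, then

$$I_k(f,f')\le k\kappa^{d-1}\int_{J^{d-1}}\phi+d\sup\phi,\qquad\phi(v):=\frac1{\mu(v)}\int_J\frac{(f-f')^2}{4\min(f,f')}(x,v)\,dx.$$

**Lemma 3** Consider a homogeneous Poisson process on the unit ball of $\mathbb R^d$ with one point on average. Let $N$ be the number of points and $D$ their least norm, with $D=1$ if $N=0$. If $(N',D')$ is an independent copy, then for $u\ge0$,

$$E\big[(D-D')^2e^{-u(N+N')}\big]\ge2\gamma\,e^{-13/15-3u}.$$

Let $G$ consist of the points of $C$ at distance more than $2\rho$ from the boundaries of the quarters. Fix $y\in G$, and consider the ball of radius $\rho$ about its mirror image in $C^+$. Obtain $F'$ from $F$ by independently resampling $\Pi$ in this ball. Given the points outside the ball, $F$ and $F'$ are independent and identically distributed.

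Rescale the ball to unit radius and use the notation of Lemma 3. Then $|F(y)-F'(y)|=\varepsilon|D-D'|$. On $C^+$, the difference $|F-F'|$ is at most the maximum of the $N+N'$ cones removed or added. Thus by (2.2),

$$|F-F'|\le\varepsilon,\qquad\int(F-F')^2\le4(N+N')\gamma\varepsilon^2\omega\rho^d.$$

The two densities agree off $C$ and are at least $\eta-\varepsilon$ on $C$. So Lemma 2 gives $I_k(F,F')\le k\lambda(N+N')+d\tau$, where

$$\tau=\frac{\varepsilon^2}{(\eta-\varepsilon)\min\mu},\qquad\lambda=\Big(\frac{\max p+\varepsilon}{\min\mu}\Big)^{d-1}\tau\gamma\omega\rho^d.$$

Lemmas 1 and 3 now give

$$L_k(y)\ge\beta e^{-3k\lambda},\qquad\beta:=\frac{\gamma\varepsilon^2}{2(\eta+\varepsilon)}\,e^{-13/15-d\tau}.$$

By (3.1) and convexity of the exponential, we obtain the nonasymptotic bounds

$$R_n\ge\Big(1-\frac dn\Big)\frac{|G|\beta}{\ln2}\,e^{-3n\lambda/2},\qquad K_n\ge\frac{|G|\beta}{\ln2}\,e^{-3n\lambda}\qquad(n\ge d).\tag{3.2}$$

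It remains to choose $\rho$ and $p$. Put

$$m=\frac{d+2}2,\qquad\Lambda=\frac{(\max p)^{d-1}}{(\min\mu)^d},\qquad\rho^{d+2}=\frac{2(d+1)\eta}{3\Lambda c^2\omega n}.$$

As $n\to\infty$ with $p$ fixed, we have $\varepsilon,\tau\to0$, $|G|\to|C|$ and $3n\lambda\to2/m$. Hence (3.2) yields

$$\liminf n^{1/m}R_n\ge B,\qquad\liminf n^{1/m}K_n\ge e^{-1/m}B>B/2,$$

where

$$B=\frac{|C|\gamma c^2}{2e^{13/15}\eta\ln2}\left(\frac{2(d+1)\eta}{3e\Lambda c^2\omega}\right)^{1/m}.\tag{3.3}$$

*Suppose $c\le2/\sqrt d$.* Take $p\equiv1$ and $C=J^d$, so that $|C|=\eta=\Lambda=1$. We have $\omega=\pi^{m-1}/\Gamma(m)$ and Stirling's bound $\Gamma(m)\ge\sqrt{2\pi/m}\,(m/e)^m$. The quantity in parentheses in (3.3) is therefore at least

$$\frac{\pi^{3/2}d(d+1)}{3e\sqrt{d+2}}\Big(\frac m{\pi e}\Big)^m\ge\frac{\pi^{3/2}}e\Big(\frac m{\pi e}\Big)^m>2\Big(\frac m{\pi e}\Big)^m.$$

Also $2^{1/m}\ge1+\frac{2\ln2}{d+2}\ge\frac{d+2}{d+1}$ and $\gamma m=\frac1{d+1}$. It follows that

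$$B\ge\frac{c^2}{2\pi e^{28/15}\ln2}\cdot\frac{d+2}{(d+1)^2}\ge\frac{c^2}{28.2}\cdot\frac8{9d}>\frac{c^2}{32d}.$$

*Suppose $c>2/\sqrt d$.* Choose $a\in(0,1)$ with $d/2-a\ge\sqrt d/c$. The symmetric function $(x_1+\dots+x_d+d/2-a)_+$ is $\sqrt d$-Lipschitz and has integral at least $d/2-a$. Its normalization $p_0$ therefore belongs to $\mathcal M_d$. It vanishes on $C=[-1/2,-1/2+a/d]^d$, and its marginal is bounded away from zero because $a<1$.

Take $p=\eta+(1-\eta)p_0$. As $\eta\downarrow0$, $\Lambda$ stays bounded while $\eta^{1/m-1}\to\infty$. So $B$ can be made arbitrarily large. We have proved

**Theorem 1** For every $d\ge2$ and $c>0$ there is an $n_0$ such that, for $n>n_0$,

$$R_n>\frac{c^2}{32d}\,n^{-2/(d+2)}\qquad\text{and}\qquad K_n>\frac{c^2}{64d}\,n^{-2/(d+2)}.$$

If $c>2/\sqrt d$, then both $n^{2/(d+2)}R_n$ and $n^{2/(d+2)}K_n$ tend to infinity. □

**Remark:** Once $r_0\ge d$ we have $0<A_d\le c^2/(32d)$, so Theorem 1 contains (1.1). Yu expected the rate in (1.1) to be attainable. The last assertion shows that it is not when $c>2/\sqrt d$.

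Lemmas 1 and 2 also cover orders that grow with $n$.

**Corollary 1** If $d\le n\le d^d$ and $\varepsilon=\min\{1/2,\,c/(8d^2)\}$, then

$$R_n\ge(1-d/n)\,\varepsilon^2/25,\qquad K_n\ge\varepsilon^2/25.$$

**Proof:** Take $p\equiv1$ and $C=J^d$, and divide $C^+$ into cubic cells of side $1/(2d)$. On each cell let an independent fair coin decide whether $b=0$ or $b=\min\{\varepsilon,c\delta\}$, where $\delta$ is the distance to the boundary of the cell. Extend $b$ as in Step 3. Let $G$ be the set where $\delta\ge1/(8d^2)$, together with its mirror images. Then $|G|=(1-1/(2d))^d\ge1/2$.

For $y\in G$, resample the coin which governs $F(y)$. The integrand defining $\phi$ is at most $1/8$ on four cells and vanishes elsewhere. Hence $\int\phi\le(2d)^{-d}/2$ and $\sup\phi\le1/(8d)$. Lemma 2 with $\kappa=2$ gives $I_k\le3/8$ for $k\le n$. Lemma 1 with $M=3/2$ then gives $L_k(y)\ge\varepsilon^2e^{-3/8}/12$. Now apply (3.1), noting that $24e^{3/8}\ln2<25$. □

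For $d=\lceil\log n\rceil$ these bounds are of order $(\log n)^{-4}$ when $c$ is fixed, and stay away from zero when $c=(\log n)^{5/2}$. This recovers Yu's two corollaries, the first of which has order $(\log n)^{-5}$.

## 4. Discussion

Lemmas 1 and 2 alone give the rate. In the proof of Corollary 1, take cells of side $h\asymp n^{-1/(d+2)}$ and $\varepsilon=ch/(4d)$, and let $G$ be the set where $\delta\ge h/(4d)$, with its mirror images. Then $I_k=O(nh^{d+2}+h^2)=O(1)$, and (3.1) gives bounds of order $h^2$.

The Poisson process and the choice of $p$ serve only to reach the constant in (1.1), which the original calculation does not deliver, for two reasons. First, the squared pyramid used there has integral $c^2h^{d+2}/(2(d+1)(d+2))$, whereas Lemma 1(i) of the report gives $c^2h^{d+2}/(6d)$. Round cones restore the lost factor of order $d$, because a ball of volume $h^d$ has radius of order $h\sqrt d$. Second, the choice of $h$ there produces a factor $c^{-4/(d+2)}$ which is absent from $A_d$. Perturbing where $p$ is small makes up for this when $c$ is large.

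The threshold $n_0$ must depend on $c$. The estimator $g\equiv1$ shows that $K_n\le\log(1+c\sqrt d)$. For fixed $d$ and large $c$, the second bound in (1.1) thus requires $n$ of order at least $(c^2/\log c)^{(d+2)/2}$. So although Yu's theorem holds as stated, the particular $n_0$ proposed in the remark after it, which is $O(c^d)$, cannot be valid for all $c$. For a given $n$ one can use (3.2) instead.

## Appendix

**Proof of Lemma 1:** Fix $w$ and $g$. By conditioning, we may assume that $F$ and $F'$ are independent and identically distributed. Put $\xi=F(y)$ and $\xi'=F'(y)$. Let $P,P',Q$ be the densities (2.1) of $F$, $F'$ and their midpoint, and let $\bar P=EP$.

Replacing $g$ by $\min(g,M)$ does not increase $\ell(\xi,g)$. After this replacement, Taylor's formula gives $\ell(\xi,g)\ge(\xi-g)^2/(2M)$, since $\partial^2\ell/\partial u^2=1/u$. At each $x^k$, independence gives

$$E[PP'(\xi-\xi')^2]=2\bar P\,E[P(\xi-g)^2]-2\big(E[P(\xi-g)]\big)^2\le4M\bar P\,E[P\,\ell(\xi,g)].$$

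Divide by $4M\bar P$ and integrate over $x^k$. The lemma follows because, by Jensen's inequality,

$$\ln\int\frac{PP'}{\bar P}\ge\int Q\ln\frac{PP'}{Q^2}+\int Q\ln\frac Q{\bar P}\ge-I_k(F,F').\qquad\square$$

**Proof of Lemma 2:** Fix $w$. The denominators in (2.1) cancel, so the integral defining $I_k$ is the expectation, under $\bar f(\cdot|w)$, of

$$\sum_{j=1}^k\ln\frac{\bar f^2}{ff'}(x_j^{j+d-1}).$$

Given the later symbols, $x_j$ has density $\bar f(\cdot,v_j)/\mu(v_j)\le\kappa$, where $v_j=x_{j+1}^{j+d-1}$. Since $\ln t\le t-1$,

$$\bar f\ln\frac{\bar f^2}{ff'}\le\bar f\,\frac{(f-f')^2}{4ff'}\le\frac{(f-f')^2}{4\min(f,f')}.$$

So the $j$th term has expectation at most that of $\phi(v_j)$. If $j+d-1\le k$, then $v_j$ has a density bounded by $\kappa^{d-1}$, and this expectation is at most $\kappa^{d-1}\int\phi$. There are fewer than $d$ other terms, and each contributes at most $\sup\phi$. □

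**Proof of Lemma 3:** For $0<r<t<1$,

$$P(D<r)=1-e^{-r^d}\ge r^de^{-r^d/2},\qquad P(D'>t)=e^{-t^d}.$$

Given a nearest point at distance $D$, the other points form a Poisson process outside radius $D$, so $E[N\mid D<r]\le2$. Also $E[N'\mid D'>t]\le1$. By independence and Jensen's inequality,

$$E\big[1\{D<r,\ D'>t\}\,e^{-u(N+N')}\big]\ge r^de^{-r^d/2-t^d-3u}.$$

The integral of the indicator over $0<r<t<1$ is $(D'-D)_+^2/2$. Hence, by symmetry,

$$E\big[(D-D')^2e^{-u(N+N')}\big]\ge2\gamma e^{-3u}\iint_{0<r<t<1}\frac{2r^d}\gamma\,e^{-r^d/2-t^d}\,dr\,dt.$$

The weight $2r^d/\gamma$ is a probability density on this triangle. Under it, $r^d/2+t^d$ has mean

$$\frac{d+2}{8d+4}+\frac{d+2}{2d+2}\le\frac15+\frac23=\frac{13}{15}.$$

Jensen's inequality completes the proof. □
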